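# Gauge Synchronization: Optimal Extrapolation of Dual-Encoder Heads to Unseen Combinations

Claude

*Autonomous unpublished manuscript*

## Abstract

A dual-encoder head is often trained on some combinations of two input populations and deployed on others. Simchowitz, Gupta and Zhang (2023) proved that this is possible for one pattern of three observed blocks, under spectral decay and at a slow rate. General patterns and optimal rates were left open. We settle both for every finite pattern of blocks and pairwise covariance comparisons. Starting from the gauge symmetry studied by Zhao and Li (2026), we attach an operator-valued potential to each population. The worst-case ratio of test error to training error is then exactly an effective resistance. It does not depend on the rank, the spectrum or any spectral gap. A constrained least-squares estimator that sees unlabeled test inputs attains the in-distribution rate times this resistance, which is minimax optimal. For three blocks and no test inputs, whitening and truncating a trained head loses a factor $\sqrt r$ at rank $r$. We prove that this loss is necessary up to a logarithm.

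## 1 Introduction

Training data rarely contain every combination of two inputs. A robot sees each object in a few scenes, and a recommender sees each user group with part of its catalog. A common remedy is to fit a head $h(x,y)=\langle f(x),g(y)\rangle$ and rely on its product structure for the missing combinations.

Simchowitz, Gupta and Zhang (2023), henceforth SGZ, formalized this as *bilinear combinatorial extrapolation*. In their model three blocks of a $2\times2$ array are observed and the fourth is tested. Their proof first recovers the leading factors of the target. That step brings in spectral gaps and powers of the rank. It leaves open whether these costs are real, and which other patterns permit extrapolation.

We start instead from a symmetry. Zhao and Li (2026) organize the theory of dual encoders around the gauge action $(f,g)\mapsto(Af,A^{-\top}g)$, and view normalization as a choice of gauge for fixed input distributions. With several populations, a model can choose a different gauge on each. Training on a block forces two of these choices to agree. Measuring the disagreement directly, without recovering any factor, gives

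$$\boxed{\ \|\hat h-h\|_{ab}^2\le R_{ab}\,\|\hat h-h\|_{\rm train}^2\ }\tag{1}$$

where $(a,b)$ is the test block and $R_{ab}$ is an effective resistance in a network of populations. This leads to four results.

- **Identifiability:** A pattern determines a block if and only if $R_{ab}<\infty$. (Section 2)
- **Stability:** The constant in (1) is exact. When all populations are comparable, training on an expander controls the average error over all combinations. (Section 2)
- **Estimation:** For encoder classes of log-cardinality $M$ and $n$ labels, the minimax test risk is of order $R_{ab}M/n$. (Section 3)
- **The value of test inputs:** In the three-block model without unlabeled test inputs, the rate at rank $r$ is $\sqrt r\,M/n$, up to a factor $\log M$. (Section 4)

Appendix A discusses earlier work. Appendices B to E contain complete proofs.

## 2 Coverage Patterns: Identifiability and Stability

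### 2.1 Patterns and their networks

Fix finitely many *row populations* $\mu_i$ ($i\in\mathcal I$) and *column populations* $\nu_j$ ($j\in\mathcal J$). These are probability measures on $\mathcal X$ and $\mathcal Y$, and their supports may overlap. Write $\|\cdot\|_{ij}$ for the norm of $L^2(\mu_i\otimes\nu_j)$.

The encoders of a head take values in a separable Hilbert space and are square integrable under every population. Put $\Sigma_i(f)=\mathbb E_{\mu_i}[ff^\top]$ and $\Sigma_j(g)=\mathbb E_{\nu_j}[gg^\top]$.

**Definition 1 (Coverage pattern).** A pattern consists of weights $w_{ij}\ge0$ with sum at most one, and matrices $\alpha\in[0,1]^{\mathcal I\times\mathcal I}$ and $\beta\in[0,1]^{\mathcal J\times\mathcal J}$ with unit diagonals. The training law $P$ satisfies $P\ge\sum_{i,j}w_{ij}\,\mu_i\otimes\nu_j$. A row encoder $f$ or a column encoder $g$ is *covered* if, for all indices,

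$$\alpha_{ai}\Sigma_a(f)\preceq\Sigma_i(f),\qquad\text{respectively}\qquad\beta_{bj}\Sigma_b(g)\preceq\Sigma_j(g).$$

A zero entry imposes nothing. These inequalities can be chained, so we assume without loss of generality that $\alpha_{ai}\alpha_{ii'}\le\alpha_{ai'}$, and likewise for $\beta$. Coverage is preserved by every linear map of an encoder. In particular it is gauge invariant.

**Definition 2 (Coverage resistance).** For a target block $(a,b)$, join row $i$ to column $j$ with conductance $c_{ij}=\alpha_{ai}w_{ij}\beta_{bj}$. The effective resistance between $a$ and $b$ is

$$R_{ab}=\sup\Big\{(u_a-v_b)^2:\ u\in\mathbb R^{\mathcal I},\ v\in\mathbb R^{\mathcal J},\ \sum_{i,j}c_{ij}(u_i-v_j)^2\le1\Big\}.$$

Thus $R_{ab}$ is finite exactly when a path of observed blocks joins $a$ to $b$ through rows with $\alpha_{ai}>0$ and columns with $\beta_{bj}>0$.

### 2.2 Extrapolation as gauge synchronization

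**Theorem 1 (Resistance is the exact extrapolation constant).** Fix a pattern and a target $(a,b)$.

(i) Let $h=\langle f,g\rangle$ and $\hat h=\langle\hat f,\hat g\rangle$ be heads of any dimensions, with $\hat f$ and $g$ covered. If $R_{ab}<\infty$, then

$$\|\hat h-h\|_{ab}^2\le R_{ab}\sum_{i,j}w_{ij}\|\hat h-h\|_{ij}^2\le R_{ab}\|\hat h-h\|_P^2.$$

(ii) There are populations and a training law for which no smaller constant works, even for two-dimensional heads with all four encoders covered. If $R_{ab}=\infty$, two such heads agree $P$-almost everywhere and satisfy $\|\hat h-h\|_{ab}^2=2$.

*Proof idea.* Suppose $\hat f=A_if$ on row population $i$ and $\hat g=B_j^{-\top}g$ on column population $j$. Then block $(i,j)$ is correct whenever $A_i=B_j$. In general such matrices do not exist, but coverage supplies operators $U_i,V_j$ that take their place. The difference $U_i-V_j$ is controlled by the error on block $(i,j)$, and $U_a-V_b$ is the test error itself. For (ii), rotate the gauge of each population by an angle proportional to its voltage. See Appendix B. ∎

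The only condition on the trained model concerns $\hat f$, and it can be checked without labels. Some condition is needed, since an extra coordinate supported on test rows and test columns can leave all training predictions unchanged.

A test law may be spread over many blocks with weights $q_{ij}\ge0$. Summing Theorem 1 is then wasteful. Define

$$\Lambda=\sup\Big\{\sum_{i,j}q_{ij}(u_i-v_j)^2:\ \sum_{i,j}w_{ij}(u_i-v_j)^2\le1\Big\}.$$

This is the extrapolation constant of scalar additive models.

**Theorem 2 (Heads extrapolate as well as additive models).** Suppose all entries of $\alpha$ and $\beta$ are at least $1/\kappa$, and $\Lambda<\infty$. If $\hat f$ and $g$ are covered, then

$$\sum_{i,j}q_{ij}\|\hat h-h\|_{ij}^2\le\kappa^4\Lambda\sum_{i,j}w_{ij}\|\hat h-h\|_{ij}^2.$$

No constant below $\Lambda$ is valid for all populations and covered heads.

*Proof idea.* Each block error splits into three orthogonal parts: a gauge mismatch, a part attached to the row, and a part attached to the column. The block errors are therefore Euclidean distances, up to bounded distortion. See Appendix B. ∎

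**Expanders suffice.** Let $w$ be a probability with maximal correlation $\rho<1$, and let $q$ be the product of its marginals. Then

$$\mathbb E_w(u-v)^2\ge(1-\rho)(\operatorname{Var}u+\operatorname{Var}v)+(\mathbb Eu-\mathbb Ev)^2\ge(1-\rho)\,\mathbb E_q(u-v)^2,$$

so $\Lambda\le1/(1-\rho)$. With $m$ populations per side, a bounded-degree expander has $O(m)$ blocks. It controls the average error on all $m^2$ blocks within a factor $O(\kappa^4)$.

## 3 Sample Complexity

**Setup and estimator.** We observe $n$ independent triples with $(x,y)\sim P$, $|z|\le1$ and $\mathbb E[z\mid x,y]=h^\star(x,y)=\langle f^\star(x),g^\star(y)\rangle$. We also observe $N$ unlabeled draws from each $\mu_i$, with empirical second moments $\hat\Sigma_i(f)$. Let $\mathcal F,\mathcal G$ be finite classes of maps into the unit ball of $\mathbb R^k$. Set

$$M=\log(|\mathcal F||\mathcal G|),\qquad\lambda=\frac{16}{N}\log\frac{4k|\mathcal I||\mathcal F|}{\delta}.$$

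*Covered least squares* minimizes the empirical squared loss over $\mathcal F\times\mathcal G$ subject to

$$\alpha_{ai}\big(\hat\Sigma_a(f)+\lambda I\big)\preceq4\big(\hat\Sigma_i(f)+\lambda I\big)\quad\text{for all }a,i.\tag{2}$$

It uses neither $w$ nor $\beta$.

**Theorem 3 (Oracle inequality).** Suppose $g^\star$ is covered and $\mathcal F$ has a covered element. Put

$$\mathcal E=3\min_{f\in\mathcal F\text{ covered},\ g\in\mathcal G}\|\langle f,g\rangle-h^\star\|_P^2+\frac{88\,(M+\log(4/\delta))}{n}+\lambda.$$

With probability at least $1-\delta$, covered least squares satisfies $\|\hat h-h^\star\|_{ab}^2\le16R_{ab}\,\mathcal E$ for all $(a,b)$. For patterns as in Theorem 2, it also satisfies $\sum q_{ij}\|\hat h-h^\star\|_{ij}^2\le(16\kappa)^4\Lambda\,\mathcal E$.

*Proof idea.* The ridge term acts like $k$ extra inputs added to each row population. On the enlarged populations the estimator is covered, and Section 2 applies. See Appendix C. ∎

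**Theorem 4 (Matching lower bound).** Fix any pattern and target with $R_{ab}<\infty$. Let $m\ge1$ and $n\ge m^2R_{ab}$. There are populations, a training law, and classes of at most $2^m$ covered encoders each, with $k=2m$, for which the following holds. Every estimator, even one that knows all input distributions, has

$$\|\hat h-h^\star\|_{ab}^2\ge\frac{R_{ab}\,m}{216\,n}$$

with probability at least $1/5$, for some target realized by the classes.

For realizable targets, constant $\delta$ and enough unlabeled data, Theorems 3 and 4 agree up to an absolute constant. This holds for every pattern.

**The three-block model.** SGZ take $\mathcal I=\mathcal J=\{1,2\}$ and a test law $Q$. With their boundedness constant scaled to one, they assume the following.

- **(A1)** $\Sigma_1(f^\star)=\Sigma_1(g^\star)$ is trace class, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$.
- **(A2)** $\mu_i\otimes\nu_j\le\kappa_{\rm trn}P$ for $(i,j)\ne(2,2)$, and $Q\le\kappa_{\rm tst}\sum_{i,j}\mu_i\otimes\nu_j$.
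- **(A3)** $\Sigma_2(f^\star)\preceq\kappa\Sigma_1(f^\star)$ and $\Sigma_2(g^\star)\preceq\kappa\Sigma_1(g^\star)$, with $\kappa\ge1$.
- **(A4)** Let $h_k^\star$ be obtained by projecting the encoders on the top $k$ eigenvectors, and let $t_k=\sum_{l>k}\sigma_l^2$. Then $\|h_k^\star-h^\star\|_P^2\le\kappa_{\rm apx}t_k$. Also, $h_k^\star$ is realized pointwise by classes $\mathcal F_k,\mathcal G_k$ as above, with $M_k=\log(|\mathcal F_k||\mathcal G_k|)$.

The $\sigma_l$ form the interaction spectrum of block $(1,1)$ in the sense of Zhao and Li. SGZ require (A4) for every $k$, together with polynomial or exponential decay of $\sigma_l$. We need (A4) only at the dimension being fitted, and no decay rate.

**Corollary 1 (Extrapolation at the in-distribution rate).** Assume (A1) to (A4) for some $k$ with $\sigma_k>0$, and let $N\ge n$. With probability at least $1-\delta$, covered least squares satisfies

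$$\|\hat h-h^\star\|_Q^2\le C\,\kappa_{\rm tst}\kappa_{\rm trn}\kappa^2\Big(\kappa_{\rm apx}t_k+\frac{M_k+\log(2k/\delta)}{n}\Big),$$

where $C$ is an absolute constant.

Apart from $\log k$, the bracket is the usual bound for regression with no distribution shift.

For comparison, suppose $\sigma_l=O(l^{-1-\gamma})$. The two-stage estimator of SGZ, with output rank at most $k$, has test risk of order $\varepsilon^2+k^{-2\gamma}$. Its sample size is polynomial in $1/\varepsilon$, in an auxiliary dimension $p=\operatorname{poly}(k)$ and in $M_p$. Corollary 1 gives $k^{-1-2\gamma}+(M_k+\log k)/n$.

## 4 Whitening and When Test Inputs Are Needed

Corollary 1 uses unlabeled draws from $\mu_2$, whereas SGZ use unlabeled draws only from $\mu_1\otimes\nu_1$. We now work with exactly their data.

**Whiten, then truncate.** Let $\tilde h=\langle\tilde f,\tilde g\rangle$ be any head with encoders in the unit ball of $\mathbb R^p$. From $N$ fresh draws of $\mu_1\otimes\nu_1$, form

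$$W_f=\hat\Sigma_1(\tilde f)+\lambda I,\qquad W_g=\hat\Sigma_1(\tilde g)+\lambda I,\qquad K=W_f^{1/2}W_g^{1/2}.$$

Let $K_\circ$ keep those of the top $r$ singular triples of $K$ whose singular value exceeds $\tau$. Output

$$\hat h(x,y)=\tilde f(x)^\top W_f^{-1/2}K_\circ W_g^{-1/2}\tilde g(y).$$

This head has rank at most $r$. It is a regularized form of the post-hoc whitening of Zhao and Li, followed by removal of weak modes.

**Theorem 5 (Whitening extrapolates).** Assume (A1) and (A3), and suppose $\|\tilde h-h^\star\|_{ij}\le\varepsilon$ on the three observed blocks. Take

$$\tau=\varepsilon r^{-1/4},\qquad\lambda=\min(\varepsilon^2,1)/\sqrt p,\qquad N\ge16\lambda^{-1}\log(4p/\delta).$$

With probability at least $1-\delta$, on all four blocks,

$$\|\hat h-h^\star\|_{ij}\le\kappa\big(4\sqrt{t_r}+39\,r^{1/4}\varepsilon\big).$$

*Proof idea.* In the whitened gauge, the error consists of a truncation term, terms linear in the training errors, and one quadratic term of size $\varepsilon^2/\tau$. The threshold itself costs $\sqrt r\,\tau$. See Appendix D. ∎

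Under (A1) to (A4), take $\tilde h$ to be ordinary least squares over $\mathcal F_p\times\mathcal G_p$. Lemma 4 supplies $\varepsilon$, and with probability at least $1-2\delta$,

$$\|\hat h-h^\star\|_Q^2\le C\kappa_{\rm tst}\kappa^2\Big[t_r+\sqrt r\,\kappa_{\rm trn}\Big(\kappa_{\rm apx}t_p+\frac{M_p+\log(2/\delta)}{n}\Big)\Big].\tag{3}$$

For large enough polynomial $p$ and $n$, this improves the term $r^{-2\gamma}$ of SGZ to $r^{-1-2\gamma}$, from the same kind of data. No rank-$r$ head can beat $t_r$, even on block $(1,1)$.

For targets of rank $r$, taking $p=r$ in (3) gives $\sqrt r\,M_r/n$. The factor $\sqrt r$ is real.

**Theorem 6 (The price of missing test inputs).** Let $r\ge1$, $s\ge2$ and $n\ge r^{5/2}s^3$. There are $P,\mu_1,\nu_1$ and a class $\mathcal F=\mathcal G$ of $1+rs^s$ maps into the unit ball of $\mathbb R^r$ with the following property. For every estimator that knows these objects and sees $n$ labeled samples, there are a target realized by the class and populations $\mu_2,\nu_2$ such that:

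- (A1) to (A3) hold with $Q=\mu_2\otimes\nu_2$, $\kappa=\kappa_{\rm tst}=1$ and $\kappa_{\rm trn}=5$, and (A4) holds at $k=r$;
- with probability at least $1/5$, $\ \|\hat h-h^\star\|_Q^2\ge\sqrt r\,s/(240\,n)$.

*Proof idea.* A test population spread over $r$ weak modes forces the estimator to keep those modes. A small population on which one mode is absent forces it to drop that mode. The labels do not reveal which case holds. See Appendix D. ∎

For $s\ge\log r$, this lower bound is of order at least $\sqrt r\,M_r/(n\log M_r)$. On the same instances Corollary 1 gives $O(M_r/n)$. Unlabeled test inputs therefore improve the rate by a power of the rank, although the model is well specified.

## 5 Conclusion

We have treated extrapolation as the synchronization of gauges across populations. (i) Connectivity of the coverage network decides whether a block is determined. (ii) Its effective resistance is the exact error amplification, in every dimension from two on. (iii) The same resistance gives the minimax rate. (iv) In the three-block model, withholding test inputs costs a factor $\sqrt r$, up to a logarithm.

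The lower bounds are worst-case statements over populations and encoder classes, and particular instances can be easier. We do not characterize conditions under which several populations cover another only jointly. As in SGZ, least squares over the encoder classes is treated as an oracle.

## References

- T. Cai, T. T. Cai, A. Zhang. Structured matrix completion with applications to genomic data integration. *JASA*, 2016.
- Y. Chen, X. Xi, C. L. Yu. Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980, 2024.
- Y. Cui, H. Pu, X. Shi, W. Miao, E. Tchetgen Tchetgen. Semiparametric proximal causal inference. *JASA*, 2024.
- K. Dong, T. Ma. First steps toward understanding the extrapolation of nonlinear models to unseen domains. *ICLR*, 2023.
- R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. AMS*, 1966.
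- S. Goreinov, E. Tyrtyshnikov, N. Zamarashkin. A theory of pseudoskeleton approximations. *Linear Algebra Appl.*, 1997.
- K. Jochmans, M. Weidner. Fixed-effect regressions on network data. *Econometrica*, 2019.
- W. Jung et al. Bilinear flow policy: distributional extrapolation for goal-conditioned visuomotor imitation. arXiv:2610.05765, 2026.
- A. Netanyahu, A. Gupta, M. Simchowitz, K. Zhang, P. Agrawal. Learning to extrapolate: a transductive approach. *ICLR*, 2023.
- S. Schug et al. Discovering modular solutions that generalize compositionally. *ICLR*, 2024.
- M. Simchowitz, A. Gupta, K. Zhang. Tackling combinatorial distribution shift: a matrix completion perspective. *COLT*, 2023. arXiv:2307.06457.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- Z. Zhao, S. Li. Low-interaction-rank learning: unifying multiplicative dual-encoder heads. arXiv, August 2026.

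## Appendix A: Positioning Against Prior Work

**Bilinear extrapolation.** The three-block model and the covariance condition are due to SGZ, whose estimator also rebalances and truncates a trained head. Netanyahu et al. (2023) treat exact low rank with a nondegenerate anchor block, and Jung et al. (2026) build on that guarantee. Cai, Cai and Zhang (2016) complete a missing block of an approximately low-rank matrix under a singular-value gap. Theorems 1 to 3 need no anchor block, gap or decay. The gauge viewpoint and post-hoc whitening come from Zhao and Li (2026), who do not study unseen combinations.

**Graph criteria.** Chen, Xi and Yu (2024) show that effective resistance gives the minimax entrywise error for additive matrices, and they use voltages to construct hard instances. They also give path-based bounds at rank one. Our lower bounds use voltages in the same way. Jochmans and Weidner (2019) and Dong and Ma (2023) relate additive models to spectral gaps. Connected support appears as an identifiability condition in Schug et al. (2024). What is new here is that the additive constants govern bilinear heads of arbitrary rank, with errors of any size.

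**Borrowed tools.** We use the factorization lemma of Douglas (1966). For three blocks, the telescoping of our potentials resembles the doubly robust identities of proximal inference (Cui et al., 2024). The thresholded pseudoinverse in the proof of Theorem 5 follows pseudoskeleton approximation (Goreinov et al., 1997). The lower bounds use Assouad's hypercube method and Ingster's second-moment method.

## Appendix B: Proofs for Section 2

For an encoder $f$ with values in $H$, define $F_i:H\to L^2(\mu_i)$ by $(F_i\xi)(x)=\langle f(x),\xi\rangle$. Define $G_j,\hat F_i,\hat G_j$ in the same way. Then $F_i^*F_i=\Sigma_i(f)$, and $F_iG_j^*$ is the integral operator with kernel $h$. For operators, $\|\cdot\|$ is the Hilbert–Schmidt norm and $\|\cdot\|_{\rm op}$ is the operator norm. Hence

$$\Delta_{ij}:=F_iG_j^*-\hat F_i\hat G_j^*\qquad\text{satisfies}\qquad\|\Delta_{ij}\|=\|\hat h-h\|_{ij}.$$

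The inequalities defining $R_{ab}$ and $\Lambda$ extend to potentials with values in a Hilbert space, by summing over coordinates.

**Lemma 1 (Douglas).** If bounded operators $A,B$ satisfy $A^*A\preceq c\,B^*B$, then $A=LB$ for an operator $L$ with $\|L\|_{\rm op}\le\sqrt c$ that vanishes on $(\operatorname{ran}B)^\perp$.

*Proof.* Set $L(B\xi)=A\xi$. The hypothesis makes this well defined and bounded by $\sqrt c$. Extend by continuity, and by zero on the orthogonal complement. ∎

**Lemma 2 (Rotated gauges).** Fix a pattern, a target $(a,b)$, real potentials $u,v$, a number $\tau$ and an integer $m\ge1$. There are populations and heads $h_\omega$, $\omega\in\{0,1\}^m$, with covered encoders in the unit ball of $\mathbb R^{2m}$, such that

$$\|h_\omega-h_{\omega'}\|_{ij}^2=\frac{d_H(\omega,\omega')}{m^2}\,\alpha_{ai}\beta_{bj}\big[1-\cos(\tau(u_i-v_j))\big].\tag{4}$$

Here $d_H$ is Hamming distance. The populations do not depend on $u,v,\tau$.

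*Proof.* Let $\mu_i$ be uniform on $\{i\}\times[2m]$, and let $\nu_j$ be uniform on $\{j\}\times[2m]$. Split $\mathbb R^{2m}$ into $m$ coordinate planes, and let $O_\omega(\theta)$ rotate plane $l$ by the angle $\omega_l\theta$. Put

$$f_\omega(i,s)=\sqrt{\alpha_{ai}}\,O_\omega(\tau u_i)e_s,\qquad g_\omega(j,t)=\sqrt{\beta_{bj}}\,O_\omega(\tau v_j)e_t.$$

Then $\Sigma_i(f_\omega)=\alpha_{ai}I/(2m)$. Coverage follows from $\alpha_{ai}\alpha_{ii'}\le\alpha_{ai'}$, and likewise for $g_\omega$.

On block $(i,j)$, the values of $h_\omega$ form the matrix $\sqrt{\alpha_{ai}\beta_{bj}}\,O_\omega(\tau(v_j-u_i))$. Each entry has mass $1/(4m^2)$. A planar rotation by $\theta$ is at squared Frobenius distance $4(1-\cos\theta)$ from the identity. This gives (4). ∎

Whenever we use Lemma 2, the training law is $\sum w_{ij}\mu_i\otimes\nu_j$, with any remaining mass on an extra pair of inputs where all encoders vanish.

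**Proof of Theorem 1.** (i) For $\alpha_{ai}>0$ and $\beta_{bj}>0$, Lemma 1 gives

$$\hat F_a=L_i\hat F_i,\quad G_b=S_jG_j,\qquad\|L_i\|_{\rm op}\le\alpha_{ai}^{-1/2},\quad\|S_j\|_{\rm op}\le\beta_{bj}^{-1/2}.$$

For $L_a$ and $S_b$ take the identity. Define the potentials

$$U_i=L_iF_iG_b^*,\qquad V_j=\hat F_a\hat G_j^*S_j^*,$$

and set the remaining ones to zero. All of them are Hilbert–Schmidt operators from $L^2(\nu_b)$ to $L^2(\mu_a)$. Whenever $\alpha_{ai}\beta_{bj}>0$,

$$U_i-V_j=L_iF_iG_j^*S_j^*-L_i\hat F_i\hat G_j^*S_j^*=L_i\Delta_{ij}S_j^*.\tag{5}$$

Hence $U_a-V_b=\Delta_{ab}$, and $c_{ij}\|U_i-V_j\|^2\le w_{ij}\|\Delta_{ij}\|^2$ for all $i,j$. Therefore

$$\|\Delta_{ab}\|^2\le R_{ab}\sum_{i,j}c_{ij}\|U_i-V_j\|^2\le R_{ab}\sum_{i,j}w_{ij}\|\Delta_{ij}\|^2.$$

The second inequality of the theorem follows from the assumption on $P$.

(ii) Choose potentials with

$$u_a-v_b=1,\qquad\sum_{i,j}c_{ij}(u_i-v_j)^2=1/R_{ab}.\tag{6}$$

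If $R_{ab}<\infty$, these minimize the quadratic form subject to $u_a-v_b=1$. If $R_{ab}=\infty$, take the indicator of the component of $a$.

Apply Lemma 2 with $m=1$. The squared test distance between the two heads is $1-\cos\tau$. Their squared training distance is at most $\tau^2/(2R_{ab})$. Let $\tau\to0$ in the finite case, and take $\tau=\pi$ in the infinite case. ∎

**Proof of Theorem 2.** Fix any reference block $(a,b)$. Lemma 1, applied in both directions, gives operators of norm at most $\sqrt\kappa$ with

$$\hat F_a=L_i\hat F_i,\quad\hat F_i=A_i\hat F_a,\qquad G_b=S_jG_j,\quad G_j=B_jG_b.$$

Here we use the operators of Lemma 1 for every index, including $a$ and $b$. Then $\Pi_i=A_iL_i$ is the orthogonal projection onto the closure of $\operatorname{ran}\hat F_i$, and $L_i\Pi_i=L_i$. Likewise $\Pi_j'=B_jS_j$ projects onto the closure of $\operatorname{ran}G_j$, and $S_j\Pi_j'=S_j$.

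Define $U_i,V_j$ as above, so that (5) holds. Put

$$X_i=(I-\Pi_i)F_iG_b^*,\qquad Y_j=\hat F_a\hat G_j^*(I-\Pi_j').$$

The operator $\Delta_{ij}$ is the sum of three mutually orthogonal parts:

$$\begin{aligned}
D_1&=\Pi_i\Delta_{ij}\Pi_j'=A_i(U_i-V_j)B_j^*,&\qquad U_i-V_j&=L_iD_1S_j^*,\\
D_2&=(I-\Pi_i)\Delta_{ij}=X_iB_j^*,&X_i&=D_2S_j^*,\\
D_3&=\Pi_i\Delta_{ij}(I-\Pi_j')=-A_iY_j,&Y_j&=-L_iD_3.
\end{aligned}$$

Set $\mathbf u_i=(\kappa U_i,\sqrt\kappa\|X_i\|,0)$ and $\mathbf v_j=(\kappa V_j,0,\sqrt\kappa\|Y_j\|)$. The left and right columns give, respectively,

$$\|\Delta_{ij}\|^2\le\|\mathbf u_i-\mathbf v_j\|^2\qquad\text{and}\qquad\|\mathbf u_i-\mathbf v_j\|^2\le\kappa^4\|\Delta_{ij}\|^2.$$

Applying the definition of $\Lambda$ to $\mathbf u,\mathbf v$ proves the upper bound.

For the lower bound, use Lemma 2 with $m=1$ and with all entries of $\alpha,\beta$ replaced by one. These encoders are covered for every pattern. As $\tau\to0$, the ratio of test to training error tends to $\sum q_{ij}(u_i-v_j)^2/\sum w_{ij}(u_i-v_j)^2$. The supremum of this ratio is $\Lambda$. ∎

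## Appendix C: Proofs for Section 3

**Proof of Theorem 3.** By Lemma 3 and a union bound, with probability at least $1-\delta/2$,

$$\tfrac12(\Sigma_i(f)+\lambda I)\preceq\hat\Sigma_i(f)+\lambda I\preceq2(\Sigma_i(f)+\lambda I)$$

for all $i$ and all $f\in\mathcal F$. Work on this event and on the event of Lemma 4.

Since $\alpha_{ai}\le1$, a covered $f$ satisfies $\alpha_{ai}(\Sigma_a(f)+\lambda I)\preceq\Sigma_i(f)+\lambda I$. It is therefore feasible for (2), and Lemma 4 gives

$$\|\hat h-h^\star\|_P^2\le\mathcal E-\lambda.$$

Conversely, feasibility of $\hat f$ gives

$$\alpha_{ai}(\Sigma_a(\hat f)+\lambda I)\preceq16\,(\Sigma_i(\hat f)+\lambda I).$$

Add $k$ new points to $\mathcal X$, each of mass $\lambda$ under every $\mu_i$. At the $l$-th new point set $\hat f=e_l$ and $f^\star=0$. The second moments of $\hat f$ become $\Sigma_i(\hat f)+\lambda I$. So $\hat f$ is covered once the off-diagonal entries of $\alpha$ are divided by $16$. This multiplies each resistance by at most $16$. Each squared block error increases by $\lambda\,\mathbb E_{\nu_j}\|\hat g\|^2\in[0,\lambda]$.

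The block inequalities proved in Appendix B do not use that $\mu_i$ has mass one. Applying Theorem 1(i) to the enlarged populations gives

$$\|\hat h-h^\star\|_{ab}^2\le16R_{ab}\sum_{i,j}w_{ij}\big(\|\hat h-h^\star\|_{ij}^2+\lambda\big)\le16R_{ab}\,\mathcal E.$$

Theorem 2, with $16\kappa$ in place of $\kappa$, gives the second claim. ∎

**Proof of Theorem 4.** Apply Lemma 2 with the potentials (6) and $\tau^2=m^2R_{ab}/n\le1$. Take $\mathcal F=\{f_\omega/2\}$ and $\mathcal G=\{g_\omega\}$. The labels are $z\in\{\pm1\}$ with mean $h_\omega/2$.

For signs with means $\theta,\theta'\in[-\frac12,\frac12]$, the Kullback–Leibler divergence is at most the $\chi^2$ divergence, which is at most $\frac43(\theta-\theta')^2$. By (4), the laws of the data under neighboring $\omega,\omega'$ have divergence at most

$$n\cdot\frac43\cdot\frac14\cdot\frac{\tau^2}{2m^2R_{ab}}=\frac16.$$

By Pinsker's inequality, their total variation distance is less than $1/3$.

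Let $C_l$ be the four entries of block $(a,b)$ whose row and column both belong to plane $l$. These sets are disjoint. On $C_l$ the target depends only on $\omega_l$, and its two possible restrictions are at squared distance

$$\frac{1-\cos\tau}{4m^2}\ge\frac{\tau^2}{9m^2}=\frac{R_{ab}}{9n}.$$

Decode $\omega_l$ by choosing the restriction nearer to $\hat h$. Each wrong bit contributes at least $R_{ab}/(36n)$ to the loss.

For uniform $\omega$, each bit is wrong with probability at least $(1-\frac13)/2=\frac13$. A $[0,1]$-valued variable with mean at least $1/3$ is at least $1/6$ with probability at least $1/5$. So for some $\omega$, at least $m/6$ bits are wrong with probability at least $1/5$. ∎

**Proof of Corollary 1.** Take $w_{ij}=1/(3\kappa_{\rm trn})$ on the observed blocks and $w_{22}=0$. Take $\alpha_{21}=\beta_{21}=1/\kappa$ and $\alpha_{12}=\beta_{12}=0$. The network for $(2,2)$ is a path of three edges, so

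$$R_{22}=3\kappa_{\rm trn}(\kappa^2+2\kappa).$$

The other three resistances are at most $3\kappa_{\rm trn}$.

Let $(f,g)\in\mathcal F_k\times\mathcal G_k$ realize $h_k^\star$. Since $\sigma_k>0$, this function has rank $k$. Hence some values $g(y_1),\dots,g(y_k)$ form a basis of $\mathbb R^k$. The vector $f(x)$ is then a fixed linear function of $(h_k^\star(x,y_l))_{l\le k}$, and therefore of $f^\star(x)$. By (A3), $f$ is covered, whichever gauge the class uses.

The minimum in Theorem 3 is thus at most $\kappa_{\rm apx}t_k$. Sum over the four blocks and apply (A2). ∎

## Appendix D: Proofs for Section 4

**Proof of Theorem 5.** By Lemma 3, with probability at least $1-\delta$, both $W_f$ and $W_g$ are within a factor $2$ of their population versions in the semidefinite order. Work on this event.

Let $F_i,G_j$ be the operators of the target. By (A3) and Lemma 1, $F_i=L_iF_1$ and $G_j=S_jG_1$, where $L_i,S_j$ have operator norm at most $\sqrt\kappa$. Put

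$$\Phi_i=\tilde F_iW_f^{-1/2},\qquad\Psi_j=\tilde G_jW_g^{-1/2}.$$

Then $\|\Phi_1\|_{\rm op},\|\Psi_1\|_{\rm op}\le\sqrt2$. On block $(i,j)$, the operator of $\tilde h$ is $\Phi_iK\Psi_j^*$ and that of $\hat h$ is $\Phi_iK_\circ\Psi_j^*$.

(1) *Residuals.* Let

$$E_i=(\Phi_i-L_i\Phi_1)K=(\tilde F_i-L_i\tilde F_1)W_g^{1/2}.$$

Since $(F_i-L_iF_1)G_1^*=0$, the errors on blocks $(i,1)$ and $(1,1)$ give $\|(\tilde F_i-L_i\tilde F_1)\tilde G_1^*\|\le2\sqrt\kappa\,\varepsilon$. Boundedness of $\tilde f$ gives $\|\tilde F_i-L_i\tilde F_1\|\le2\sqrt\kappa$. From $W_g\preceq2(\tilde G_1^*\tilde G_1+\lambda I)$ we obtain

$$\|E_i\|^2\le8\kappa(\varepsilon^2+\lambda)\le16\kappa\varepsilon^2.$$

The same bound holds for $E_j'=(\Psi_j-S_j\Psi_1)K^\top$.

(2) *Expansion.* Let $K_\circ^+$ be the pseudoinverse of $K_\circ$. Since $K_\circ=KK_\circ^+K$,

$$\Phi_iK_\circ\Psi_j^*=(L_i\Phi_1K+E_i)\,K_\circ^+\,(K\Psi_1^*S_j^*+E_j'^*).$$

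The leading term is $L_i\Phi_1K_\circ\Psi_1^*S_j^*$. It is within $\kappa(\varepsilon+2\|K-K_\circ\|)$ of $F_iG_j^*=L_iF_1G_1^*S_j^*$. The two mixed terms have norm at most $6\kappa\varepsilon$ each, because $KK_\circ^+$ and $K_\circ^+K$ are orthogonal projections. The last term has norm at most $16\kappa\varepsilon^2/\tau$. Hence

$$\|\hat h-h^\star\|_{ij}\le\kappa\big(13\varepsilon+16r^{1/4}\varepsilon+2\|K-K_\circ\|\big).\tag{7}$$

(3) *Truncation.* Define the stacked operators

$$\bar F=\begin{pmatrix}\tilde F_1\\\sqrt\lambda I\end{pmatrix},\qquad\bar G=\begin{pmatrix}\tilde G_1\\\sqrt\lambda I\end{pmatrix}.$$

Lemma 1 gives $W_f^{1/2}=A\bar F$ and $W_g^{1/2}=B\bar G$ with $\|A\|_{\rm op},\|B\|_{\rm op}\le\sqrt2$. Thus $K=A\bar F\bar G^*B^*$.

The operator $\bar F\bar G^*$ is within $(\varepsilon^2+2\lambda+p\lambda^2)^{1/2}\le2\varepsilon$ of $F_1G_1^*\oplus0$. By (A1), the latter is within $\sqrt{t_r}$ of an operator of rank at most $r$. So $K$ is within $2\sqrt{t_r}+4\varepsilon$ of its best rank-$r$ approximation.

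Thresholding removes at most $r$ further singular values, each at most $\tau$. Therefore

$$\|K-K_\circ\|\le2\sqrt{t_r}+4\varepsilon+r^{1/4}\varepsilon.$$

Substituting into (7) proves the theorem. ∎

**Proof of Theorem 6.** (1) *The training law.* Let $Z_c=\{c\}\times[s]\times[s]$ for $c\in[r]$, and let $Z=\bigcup_cZ_c$. Put $\mathcal X=\mathcal Y=[r]\sqcup Z\sqcup\{0\}$. Let $\mu_1=\nu_1$ be uniform on $[r]$, let $\zeta$ be uniform on $Z$, and let $\bar\mu=\zeta+\delta_0$. Define

$$P=\tfrac15\big(\mu_1\otimes\nu_1+\bar\mu\otimes\nu_1+\mu_1\otimes\bar\mu\big).$$

Any probabilities $\mu_2,\nu_2\le\bar\mu$ satisfy (A2) with $\kappa_{\rm trn}=5$.

(2) *The encoders.* Define positive scalars $u,v$ by

$$u^4=\frac{r^{3/2}s}{10n},\qquad v^4=\frac{r^{5/2}s^3}{10n}.$$

Then $u^2\le v^2\le1/2$. Let $f_0(c)=ue_c$ for $c\in[r]$, let $f_0=ve_c$ on $Z_c$, and let $f_0(0)=0$.

For $c\in[r]$ and $\pi\in[s]^s$, put $Z_{c,\pi}=\{(c,l,\pi_l):l\in[s]\}$. Let $f_{c,\pi}$ equal zero on $Z_{c,\pi}$ and $f_0$ elsewhere. The class consists of $f_0$ and all the $f_{c,\pi}$.

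Each of these maps has $\Sigma_1=u^2I/r$. So (A1) holds, and (A4) holds at $k=r$. Labels are signs with mean $h^\star$.

(3) *Two kinds of instance.* Write $\ell=\sqrt r\,s/(40n)$.

The *base instance* has target $h_0(x,y)=\langle f_0(x),f_0(y)\rangle$ and $\mu_2=\nu_2=\theta\zeta+(1-\theta)\delta_0$, where $\theta=u^2/v^2$. Here $\Sigma_2=\Sigma_1$. On $\bigcup_cZ_c\times Z_c$ the target equals $v^2$. Let $\varphi_0$ be the fraction of this set on which $\hat h<v^2/2$. The loss is at least

$$\frac{\theta^2}{r}\cdot\frac{v^4}{4}\,\varphi_0=\ell\varphi_0.$$

An *alternative* has target $\langle f_{c,\pi}(x),f_{c,\pi'}(y)\rangle$. Its $\mu_2$ and $\nu_2$ are the restrictions of $\zeta$ to $Z_{c,\pi}$ and $Z_{c,\pi'}$, with the remaining mass at $0$. Here $\Sigma_2=0$ on both sides, and the target vanishes on the test block. Let $\varphi_1$ be the fraction of $Z_{c,\pi}\times Z_{c,\pi'}$ on which $\hat h\ge v^2/2$. The loss is at least

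$$\frac{1}{r^2s^2}\cdot\frac{v^4}{4}\,\varphi_1=\ell\varphi_1.$$

(4) *Indistinguishability.* Draw $c,\pi,\pi'$ uniformly, and then draw $(x,y)$ uniformly from $Z_{c,\pi}\times Z_{c,\pi'}$. The pair $(x,y)$ is uniform on $\bigcup_cZ_c\times Z_c$. Conditioning on it fixes $c$ and one coordinate of each of $\pi,\pi'$. The other coordinates remain independent and uniform.

Let $\mathbb P_{xy}$ be the resulting mixture law of the data, and let $\mathbb P_0$ be the law under the base instance. For two alternatives $h,h'$, the one-sample likelihood ratios have inner product

$$1+\mathbb E_P\frac{(h-h_0)(h'-h_0)}{1-h_0^2}.$$

On the support of $P$, an alternative differs from $h_0$ at exactly $2s$ pairs, namely $Z_{c,\pi}\times\{c\}$ and $\{c\}\times Z_{c,\pi'}$. The difference there is $-uv$, and each pair has mass $1/(5r^2s^2)$.

Two independent draws from the conditional mixture share $T=2+\mathrm{Bin}(2s-2,1/s)$ of these pairs. Since $u^2v^2=r^2s^2/(10n)$, we have

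$$\eta:=n\cdot\frac43\cdot\frac{u^2v^2}{5r^2s^2}=\frac2{75}.$$

Therefore

$$1+\chi^2(\mathbb P_{xy}\,\|\,\mathbb P_0)\le\mathbb Ee^{\eta T}\le\exp\big(2\eta+2(e^\eta-1)\big)<1.12.$$

The total variation distance is at most $\frac12\sqrt{\chi^2}<\frac14$.

(5) *Conclusion.* Apply this to the event $\{\hat h(x,y)\ge v^2/2\}$ and average over $(x,y)$. We obtain $\mathbb E\varphi_0+\mathbb E\varphi_1\ge3/4$. The first expectation is under the base instance, and the second is under a uniform alternative.

For some instance, the relevant fraction therefore has mean at least $3/8$. It is then at least $1/6$ with probability at least $1/5$. On that event the loss is at least $\ell/6=\sqrt r\,s/(240n)$. ∎

## Appendix E: Finite-Sample Technical Lemmas

Both lemmas are standard. We include them to fix the constants.

**Lemma 3 (Regularized second moments).** Let $f$ take values in the unit ball of $\mathbb R^k$. Let $\Sigma$ be its second moment, and let $\hat\Sigma$ be the empirical version from $N$ independent draws. For $\lambda>0$, with probability at least $1-2ke^{-N\lambda/16}$,

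$$\tfrac12(\Sigma+\lambda I)\preceq\hat\Sigma+\lambda I\preceq2(\Sigma+\lambda I).$$

*Proof.* For $\lambda\ge1$ this holds surely. Otherwise consider the matrices

$$(\Sigma+\lambda I)^{-1/2}(ff^\top+\lambda I)(\Sigma+\lambda I)^{-1/2}.$$

They are positive semidefinite, have mean $I$, and have operator norm at most $L=2/\lambda$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), an average of $N$ independent such matrices has an eigenvalue outside $[\frac12,2]$ with probability at most $2ke^{-N/(8L)}$. ∎

**Lemma 4 (Least squares over a finite class).** Let $\mathcal H$ contain at most $e^M$ functions bounded by one, and let $|z|\le1$. With probability at least $1-\delta/2$, whenever $h\in\mathcal H$ has empirical loss at most that of $h'\in\mathcal H$,

$$\|h-h^\star\|_P^2\le3\|h'-h^\star\|_P^2+\frac{88\,(M+\log(4/\delta))}{n}.$$

*Proof.* Put $\xi_h=(h-z)^2-(h^\star-z)^2$ and $e_h=\|h-h^\star\|_P^2$. Then $\mathbb E\xi_h=e_h$, $|\xi_h|\le4$ and $\mathbb E\xi_h^2\le16e_h$.

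Let $t=M+\log(4/\delta)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ all sample means satisfy

$$|\bar\xi_h-e_h|\le\sqrt{\frac{32e_ht}{n}}+\frac{16t}{3n}\le\frac{e_h}{2}+\frac{22t}{n}.$$

If $\bar\xi_h\le\bar\xi_{h'}$, then $e_h/2\le3e_{h'}/2+44t/n$. ∎
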